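# Ξ-Variational Inference in Singular Models: A Staircase of Learning Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ξ-variational inference (Ξ-VI) connects exact Bayesian inference to mean-field inference through a penalty of strength λ on dependence. We determine its leading asymptotics in singular models, where the mean-field error can grow like log n. For every analytic model with D parameters in a compact box, under a standard fluctuation condition, the optimal objective is Λ(λ) log n + O_P(log log n). The function Λ has finitely many affine pieces with rational coefficients, and we characterize the functions that arise from subanalytic models. On the scale log n, the approximation error is therefore a step function of λ. It vanishes for all small λ > 0 and equals the mean-field error for all λ > D − 1, a threshold that cannot be lowered. We compute Λ for several models. For the eight-schools model there is a single step, at λ = 1/4. The main tool is a geometric inequality showing that multilinear sublevel set operators can be tested on boxes, up to logarithms, at all exponents.

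## 1 Introduction

Variational inference approximates a posterior $p_n$ on $\mathbb R^D$ by solving an optimization problem over distributions. Mean-field variational inference (MFVI) admits only product distributions. Wu and Blei (2026) replace this constraint by a penalty:

$$q_\lambda^*\in\arg\min_q\ \mathrm{KL}(q\,\|\,p_n)+\lambda\,\Xi(q),\qquad \Xi(q)=\mathrm{KL}\Big(q\,\Big\|\,\prod_{i=1}^D q_i\Big).\tag{1.1}$$

They prove a Bernstein–von Mises theorem when the Fisher information is nonsingular, and their experiments suggest the choice $\lambda=D$.

Many models have singular Fisher information. Their own hierarchical example is one: it has ten parameters, but the likelihood depends on only eight functions of them. The posterior of such a model concentrates near an analytic set, which may be curved and may cross itself. A product distribution generally cannot follow this set, and the KL error of MFVI can diverge like $\log n$.

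We ask how much of this diverging error Ξ-VI removes at a given λ.

Let $F_n(\lambda)$ be the optimal penalized free energy, defined in Section 2. We prove that

$$F_n(\lambda)=\Lambda(\lambda)\log n+O_P(\log\log n),\tag{1.2}$$

where, for finitely many rational numbers $0\le s_j\le a_j$,

$$\Lambda(\lambda)=\min_j\{a_j+s_j\min(\lambda,D-1)\}.\tag{1.3}$$

Every function of this form occurs. The value $\Lambda(0)$ is Watanabe's learning coefficient, the real log canonical threshold.

Each corner of Λ is a phase transition at which $\mathrm{KL}(q_\lambda^*\|p_n)$ jumps by a multiple of $\log n$. Before the first corner, the evidence lower bound (ELBO) of $q_\lambda^*$ has the correct $\log n$ term, with no change of coordinates. Beyond $D-1$, and in particular at $\lambda=D$, it exceeds the mean-field ELBO by only $O_P(1)$.

Section 2 reduces the problem to a question about sets. Section 3 gives examples, Section 4 states the general theorems, and Section 5 discusses their limits. All proofs are in the appendices.

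**Related Work.** The case $\lambda=0$ of (1.2) is due to Watanabe (2009), who also finds the $\log\log n$ term. Mean-field free energies have been computed in particular singular models (Watanabe and Watanabe, 2006; Nakajima and Watanabe, 2007). Bhattacharya, Pati and Plummer (2020) show that MFVI has the correct $\log n$ term in normal-crossing coordinates. Wei and Lau (2023) design variational families around such coordinates, and Zhang and Yang (2023) ask what MFVI does without them. These works do not treat a finite positive penalty, which is our subject.

A standard identity (van Erven and Harremoës, 2014) turns (1.1) into the minimization of a Rényi divergence over product distributions. That problem appears in Li and Turner (2016) and Lapidoth and Pfister (2019). In our setting it amounts to computing the norm of a multilinear sublevel set operator.

Such operators were studied by Carbery, Christ and Wright (1999) and by Phong, Stein and Sturm (2001). The latter's estimates are guaranteed to be sharp in a range of exponents that corresponds to $\lambda\ge D-1$. Gressman (2011) improves the bounds outside this range when certain differential expressions do not vanish. For linear data, Maldague (2019) finds the exact growth exponent. Theorem 9 determines the norm up to logarithms for every subanalytic family, with no nondegeneracy condition. It is similar in spirit to the testing theorem of Tao and Wright (2003) for averages along curves. Most of our work concerns the range $0<\lambda<D-1$, where this theorem is needed.

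## 2 The free energy of Ξ-VI

### 2.1 Setting

A *box* is a product of nondegenerate compact intervals, and $|\cdot|$ denotes Lebesgue measure. Fix $D\ge2$, a box $\Theta\subset\mathbb R^D$ and a true parameter $\theta_0\in\Theta$. Let $\ell$ be a log-likelihood that is continuous in θ. Put

$$L_n(\theta)=\ell(x^{(n)};\theta_0)-\ell(x^{(n)};\theta),$$

so that $p_n\propto e^{-L_n}\pi$ for the prior π. Define

$$F_n(\lambda)=\min_q\ \{\mathbb E_qL_n+\mathrm{KL}(q\|\pi)+\lambda\,\Xi(q)\}.$$

For $\lambda=\infty$ the minimum is taken over product distributions. Minimizers exist by weak compactness and lower semicontinuity, and $q_\lambda^*$ denotes any one of them. For finite λ,

$$F_n(\lambda)-F_n(0)=\mathrm{KL}(q_\lambda^*\|p_n)+\lambda\,\Xi(q_\lambda^*).\tag{2.1}$$

The following two assumptions hold throughout. The function $K$ is the population loss, typically $\mathrm{KL}(P_{\theta_0}\|P_\theta)$.

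**Assumption 1 (Model).** The prior density is bounded above and away from zero on Θ. The function $K:\Theta\to[0,\infty)$ is continuous and subanalytic, with $K(\theta_0)=0$.

This includes functions that are analytic near Θ and continuous semialgebraic functions.

**Assumption 2 (Fluctuations).** $R_n:=\sup_\theta\{|L_n(\theta)-nK(\theta)|-\tfrac12nK(\theta)\}=O_P(1)$.

This follows from the usual representation $L_n=nK-\sqrt{nK}\,\xi_n$ with $\sup|\xi_n|=O_P(1)$ (Watanabe, 2009, Chapter 6). Our examples are Gaussian models,

$$y=g(\theta)+n^{-1/2}\xi,\qquad \xi\sim N(0,I),\qquad K(\theta)=\tfrac12\|g(\theta)-g(\theta_0)\|^2.\tag{2.2}$$

For these, $L_n=nK-\sqrt n\,\xi\cdot(g(\theta)-g(\theta_0))$, so $R_n\le\|\xi\|^2$.

### 2.2 From distributions to boxes

Write

$$\alpha=\frac{\lambda}{1+\lambda},\qquad S_t=\{\theta\in\Theta:K(\theta)\le t\},\qquad N_\alpha(S)=\sup_m\int_S m^\alpha,$$

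where $m$ ranges over product probability densities on Θ and $m^0=1$.

**Proposition 1.** *Let $0\le\lambda<\infty$, $a\ge0$ and $c\in\mathbb R$. If $N_\alpha(S_t)\gtrsim t^a\log^c(1/t)$ as $t\to0$, then*

$$F_n(\lambda)\le(1+\lambda)(a\log n-c\log\log n)+O_P(1).$$

*If $c\ge0$ and $N_\alpha(S_t)\lesssim t^a\log^c(1/t)$, the reverse inequality holds.*

There is a simple family of candidates for the optimum. Choose a box $B$ and let $q$ be uniform on $S_t\cap B$, with $t=1/n$. Up to $O_P(1)$, its objective is at most

$$\log\frac1{|S_t\cap B|}+\lambda\log\frac{|B|}{|S_t\cap B|}.\tag{2.3}$$

The first term favors capturing much of the sublevel set. The second charges for the part of the box left empty. An arbitrary distribution could also use marginals spread over many intervals at many scales. We will show that this gains at most $O_P(\log\log n)$.

## 3 Examples

All four examples have the form (2.2). We write Λ for the coefficient in (1.2).

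### 3.1 Hierarchical model

Wu and Blei use the non-centered schools model. With $J\ge2$ schools and trials of size proportional to $n$, it reads

$$y_j\sim N(\mu+\tau z_j,\ \sigma_j^2/n),\qquad \theta=(\mu,\tau,z_1,\dots,z_J).$$

We truncate the prior to a box with $\theta_0$ in its interior.

**Proposition 2.** *If the true school effects are pairwise distinct, then*

$$\Lambda(\lambda)=\tfrac12\min\{(1+\lambda)J,\ J+2\}.$$

By Corollary 7 below, the KL error is $O_P(\log\log n)$ for $\lambda<2/J$ and $\log n+O_P(\log\log n)$ for $\lambda>2/J$. With eight schools the transition is at $\lambda=1/4$, while $D=10$.

### 3.2 Reduced-rank regression

Let $g(U,V)=UV$, where $U\in[-1,1]^{N\times H}$ and $V\in[-1,1]^{H\times M}$, and let the true matrix be zero. Aoyagi and Watanabe (2005) found the Bayesian coefficient

$$\Lambda(0)=\tfrac12\min\{(H-r)(M-r)+rN:\ r=0,\dots,\min(H,M)\}.$$

**Proposition 3.** *In this model,* $\Lambda(\lambda)=\min\{(1+\lambda)\Lambda(0),\ \tfrac12H\min(M,N)\}$.

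If $M=N=H$ is even, the transition is at $\lambda=1/3$, whatever the dimension.

### 3.3 A curved ridge

Let $\Theta=[-1,1]^2$, $\theta_0=0$ and $g(\theta)=\theta_2-\theta_1^k$ for an integer $k\ge1$.

**Proposition 4.** *In this model,* $\Lambda(\lambda)=\tfrac12\min\{1+\lambda,\ 1+1/k\}$.

The transition at $1/k$ can be arbitrarily close to zero. So no positive penalty that depends only on $D$ avoids an error of order $\log n$ in all models.

### 3.4 Normal crossings

Let $\Theta=[0,1]^D$, $\theta_0=0$ and $g(\theta)=\prod_i\theta_i^{k_i}$ for integers $k_i\ge0$. Suppose that $k=\max_i k_i\ge1$ is attained by exactly $r$ indices.

**Proposition 5.** *For every $\lambda\ge0$,*

$$F_n(\lambda)=\frac1{2k}\log n-(r-1-\lambda)_+\log\log n+O_P(1).$$

*The KL error is $O_P(1)$ for $\lambda<r-1$ and $(r-1)\log\log n+O_P(1)$ for $\lambda>r-1$.*

Taking $r=D$ shows that the remainder in (1.2) cannot be improved at any $\lambda<D-1$.

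## 4 Asymptotic Theory

The model and λ are fixed as $n\to\infty$. Let $b(t)$ be the supremum of the volumes of the boxes contained in $S_t$. This is a positive subanalytic function, so $b(t)\asymp t^{\Lambda_\infty}$ for some rational $\Lambda_\infty\ge0$.

### 4.1 The learning coefficient

**Theorem 6 (Learning coefficient).** *For every $\lambda\in[0,\infty)$ the limit*

$$\Lambda(\lambda)=\lim_{t\to0}\frac1{\log(1/t)}\ \inf_{B}\Big\{\log\frac1{|S_t\cap B|}+\lambda\log\frac{|B|}{|S_t\cap B|}\Big\}\tag{4.1}$$

*exists, where $B$ ranges over boxes, and (1.2) holds. The function Λ has the form (1.3), with $\Lambda(D-1)=\Lambda_\infty$.*

*Conversely, every function of the form (1.3) is the coefficient of a model (2.2) on $[-1,1]^D$ with $g$ continuous and semialgebraic.*

In a regular model, $K\asymp\|\theta-\theta_0\|^2$ and $\Lambda\equiv D/2$. Corners are therefore a feature of singular models. Formula (4.1) also shows that Λ is additive when $K$ is a sum of nonnegative losses in disjoint sets of coordinates. Combining the examples thus gives polynomial models with any number of corners.

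The intercept and slope of Λ describe the variational posterior.

**Corollary 7 (Staircase).** *Let $\lambda>0$, and suppose that $\Lambda(\lambda')=a+s\lambda'$ for all $\lambda'$ near λ. Then*

$$\mathrm{KL}(q_\lambda^*\|p_n)=(a-\Lambda(0))\log n+O_P(\log\log n),\qquad \Xi(q_\lambda^*)=s\log n+O_P(\log\log n).$$

*In particular, there is $\lambda_1>0$ such that $\mathrm{KL}(q_\lambda^*\|p_n)=O_P(\log\log n)$ for every $\lambda<\lambda_1$.*

### 4.2 The mean-field regime

Above $D-1$ the iterated logarithm disappears.

**Theorem 8 (Collapse).** *For $\lambda\in(D-1,\infty]$ we have $F_n(\lambda)=\Lambda_\infty\log n+O_P(1)$, and*

$$\Xi(q_\lambda^*)=O_P(1),\qquad \mathrm{KL}(q_\lambda^*\|p_n)=\mathrm{KL}(q_\infty^*\|p_n)+O_P(1).$$

*Moreover, if $\mathcal C(q_\infty^*)$ is the set of couplings of the marginals of $q_\infty^*$, then*

$$\inf_{q\in\mathcal C(q_\infty^*)}\mathrm{KL}(q\|p_n)=\mathrm{KL}(q_\infty^*\|p_n)+O_P(1).\tag{4.2}$$

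The threshold is sharp. For $g(\theta)=\sum_i\theta_i$ on $[-1,1]^D$ with $\theta_0=0$, the proof of Theorem 6 gives $\Lambda(\lambda)=\frac12\min(1+\lambda,D)$.

Equation (4.2) bears on the one-step algorithm of Wu and Blei, which fixes the marginals and optimizes their coupling. Started from the optimal mean-field marginals, it gains only $O_P(1)$, however small λ is. This is consistent with their advice to use overdispersed marginals.

### 4.3 Testing on boxes

Theorem 6 rests on the following result. We use *definable* to mean globally subanalytic. A *definable family* consists of the fibers of one definable set, such as $(S_t)_{t>0}$.

**Theorem 9 (Box testing).** *Let $\mathcal S$ be a definable family of subsets of $\mathbb R^D$. There is a constant $C$ for which the following holds for all $S\in\mathcal S$.*

*(i) Let $E=\prod_iE_i$ with $E_i\subset\mathbb R$ measurable and $0<|E_i|<\infty$, and let $0<\varepsilon\le1$. If $|S\cap B|\le\varepsilon|B|$ for all boxes with side lengths $|E_1|,\dots,|E_D|$, then*

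$$|S\cap E|\le C\varepsilon\log^{D-1}(e/\varepsilon)\,|E|.$$

*(ii) Suppose that $S\subset[0,1]^D$ and $|S|>0$. For $\alpha_1,\dots,\alpha_D\in[0,1)$ put $M(S)=\sup_B|S\cap B|/\prod_i|B_i|^{\alpha_i}$. Then, with $C$ also depending on the $\alpha_i$,*

$$M(S)\le\sup_m\int_S\prod_im_i^{\alpha_i}\le C\log^{2D-1}(e/|S|)\,M(S).$$

## 5 Discussion

In singular models, the regularization path of Ξ-VI passes through finitely many phases on the scale $\log n$. Each phase is determined by how the set $\{K\le1/n\}$ meets coordinate boxes.

Our results concern global optimizers at fixed dimension, and make no claim about the cost of computing them. They do not give the $\log\log n$ coefficient in general, which Proposition 5 shows can be fractional. Corollary 7 does not describe the corners themselves.

Wu and Blei also use a grouped version of Ξ-VI, with multivariate marginals. The proof of Theorem 9 uses one-dimensional factors, and we do not know whether the grouped version has finitely many phases.

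## Appendix A. Support Results

We use five facts about definable sets. For the first four, see van den Dries and Miller (1996). The fifth is the preparation theorem (Lion and Rolin, 1997; van den Dries and Speissegger, 2002), combined with cell decomposition.

- **(F1)** Sets and functions specified by first-order formulas in definable ones are definable. This includes projections, boundaries and suprema.
- **(F2)** The members of a definable family have boundedly many connected components. For subsets of $\mathbb R$ of finite length, the length is a definable function of the parameter.
- **(F3)** The boundary of a definable set has measure zero.
- **(F4)** A definable function of $t\in(0,1)$ either vanishes near zero or is asymptotic to $ct^\gamma$, with $c\ne0$ and $\gamma\in\mathbb Q$.
- **(F5)** Let $\phi:(0,1)^2\to(0,\infty)$ be definable. For small $t$, the graphs of finitely many continuous definable functions of $t$ divide the domain into bands. On each band, $\phi(t,w)\asymp a(t)|w-\vartheta(t)|^r$, with $a,\vartheta$ definable and $r\in\mathbb Q$.

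Cubes are closed and axis-parallel. The constant $C$ may change from line to line.

The first lemma is a coarse analogue of the decomposition into Lipschitz graphs (Kurdyka, 1992). Its proof begins with a Vitushkin-type grid count (see Yomdin and Comte, 2004).

**Lemma 10 (Covering).** *Let $\mathcal S$ be a definable family in $\mathbb R^d$, $d\ge2$. There are a constant $C$ and a definable family $\mathcal T$ with the following property. Every $S\in\mathcal S$ containing no unit cube is a union of sets $T_1,\dots,T_d\in\mathcal T$ such that, for each unit cube $Q\subset\mathbb R^{d-1}$, the set $\{x\in T_j:x_{-j}\in Q\}$ is covered by $C$ unit cubes.*

*Proof.* We first find $R=R(\mathcal S)$ such that $S+[-d,d]^d$ contains no cube of side $R$.

Suppose it contains one. By (F3), there is a grid of mesh $2d$ with no vertex in $\partial S$. The cube contains a cubical array of $N^d$ closed cells, where $N\ge R/(2d)-2$. Each cell meets $S$, because its center is within sup-distance $d$ of a point of $S$. No cell is contained in $S$, so each cell meets $\partial S$.

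For each cell choose a face σ of least dimension that meets $\partial S$, allowing the cell itself. Then $\dim\sigma\ge1$, and $\partial S\cap\sigma$ is a compact subset of the relative interior of σ. It therefore contains a connected component of $\partial S\cap\operatorname{aff}\sigma$.

There are at most $2^d(N+1)^{d-1}$ such affine hulls. By (F2), each intersection has at most $C$ components. Distinct faces have disjoint relative interiors, and each face belongs to at most $2^d$ cells. Hence $N^d\le C4^d(N+1)^{d-1}$, which fails for large $R$.

Fix such a large $R$. Set $U_0=S$ and

$$U_j=\{x\in U_{j-1}:\ x+[0,R]e_j\subset U_{j-1}+[-1,1]^d\},\qquad T_j=U_{j-1}\setminus U_j.$$

These sets vary in definable families. By induction, $x\in U_j$ implies

$$x+[0,R]e_1+\dots+[0,R]e_j\subset S+[-j,j]^d.$$

Thus $U_d=\emptyset$ and $S=\bigcup_jT_j$.

The set $P=\{x_j:x\in T_j,\ x_{-j}\in Q\}$ is a union of boundedly many intervals. Suppose that $[y,y+R]\subset P$, and choose $x\in T_j$ with $x_j=y$ and $x_{-j}\in Q$. Every point of $x+[0,R]e_j$ is then within sup-distance one of a point of $T_j\subset U_{j-1}$. This gives $x\in U_j$, a contradiction. So each interval of $P$ has length at most $R$, which proves the lemma. ∎

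In dimensions above one, volume need not be a definable function of the parameters. We use a substitute.

**Lemma 11 (Definable volume).** *For a definable family of sets $A\subset[0,1]^d$ there is a definable function $u(A)\ge0$ of the parameter such that $u(A)\le|A|$ and, when $|A|>0$,*

$$|A|\le C\,u(A)\log^{d-1}(e/|A|).$$

*Proof.* For $d=1$ take $u(A)=|A|$. For $d>1$, let $A^s\subset[0,1]^{d-1}$ be the set of points over which the fiber of $A$ has length greater than $s$. Define

$$u(A)=\sup_{0<s<1}s\,u(A^s).$$

This is definable by (F1), (F2) and induction. Markov's inequality gives $u(A)\le|A|$.

We have $|A|=\int_0^1|A^s|\,ds$. The values of $s$ with $s\le|A|/4$ or $|A^s|\le|A|/4$ contribute at most $|A|/2$. For the other values, induction gives

$$|A^s|\le Cs^{-1}u(A)\log^{d-2}(4e/|A|).$$

Integrating over $[|A|/4,1]$ finishes the proof. ∎

## Appendix B. Proofs of Section 2

The objective is invariant under affine changes of the individual coordinates. In the general arguments we may therefore take $\Theta=[0,1]^D$. Then $N_\alpha\le1$.

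*Proof of Proposition 1.* Write $\mathcal H(q)=\int q\log q$ and

$$G_t(\lambda)=\inf_q\{\mathbb E_qK/t+\mathcal H(q)+\lambda\,\Xi(q)\}.$$

Assumptions 1 and 2 give

$$G_{2/n}(\lambda)-R_n-C\le F_n(\lambda)\le G_{2/(3n)}(\lambda)+R_n+C.\tag{B.1}$$

We have $\Xi(q)=\min_m\mathrm{KL}(q\|m)$, with the minimum over product densities. For fixed $m$,

$$\mathbb E_qK/t+\mathcal H(q)+\lambda\,\mathrm{KL}(q\|m)=(1+\lambda)\int q\log\frac{q}{e^{-(1-\alpha)K/t}m^\alpha}.$$

Minimizing over $q$ and then over $m$ yields

$$e^{-(1-\alpha)G_t(\lambda)}=\sup_m\int e^{-(1-\alpha)K/t}m^\alpha.$$

Splitting Θ according to the integer part of $K/t$ gives

$$e^{-1}N_\alpha(S_t)\le e^{-(1-\alpha)G_t(\lambda)}\le\sum_{j\ge0}e^{-(1-\alpha)j}N_\alpha(S_{(j+1)t}).\tag{B.2}$$

The first claim follows from (B.1) and the left inequality.

For the second claim, $N_\alpha\le1$ extends the hypothesis to $N_\alpha(S_t)\le Ct^a\log^c(e+1/t)$ for all $t>0$. The sum in (B.2) then satisfies a bound of the same form. ∎

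## Appendix C. Proofs of Section 4

### Proof of Theorem 9

*(i)* The coordinatewise dilations of the members of $\mathcal S$ form a definable family, so we may assume that $|E_i|=1$. The case $\varepsilon=1$ is trivial. For $\varepsilon<1$, the set $S$ contains no unit cube.

We use induction on the dimension, for all definable families at once. In dimension one, $S$ consists of boundedly many intervals, each of length at most ε.

For $D\ge2$, apply Lemma 10, with constant $C_0$, and fix one of the pieces $T_j$. Let $f(x_{-j})$ be the length of its fiber over $x_{-j}$. The covering property and the hypothesis on $S$ give

$$f\le C_0,\qquad\int_Qf\le C_0\varepsilon\quad\text{for every unit cube }Q\subset\mathbb R^{D-1}.$$

By (F2), the sets $W_s=\{f>s\}$ form a definable family as $S$ and $s$ vary. For $C_0\varepsilon\le s\le C_0$ we have

$$|W_s\cap Q|\le C_0\varepsilon/s\in[\varepsilon,1].$$

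Put $E'=\prod_{i\ne j}E_i$. The induction hypothesis gives

$$|T_j\cap E|\le\int_0^{C_0}|W_s\cap E'|\,ds\le C_0\varepsilon+C\varepsilon\log^{D-2}(e/\varepsilon)\int_{C_0\varepsilon}^{C_0}\frac{ds}{s}.$$

Summing over $j$ proves (i).

*(ii)* It suffices to consider boxes in $[0,1]^D$ in the definition of $M(S)$. Uniform densities on these boxes give the lower bound.

For the upper bound, put $v=|S|\le M(S)$. Let $\bar k\ge0$ be the least integer with $2^{-\bar k(1-\max_i\alpha_i)}\le v$. Then

$$\int_{\{m_i>2^{\bar k}\}}m_i^{\alpha_i}\le v,\qquad\int_0^1m_i^{\alpha_i}\le1.$$

So the region where some $m_i$ exceeds $2^{\bar k}$ contributes at most $Dv$.

Choose subsets $E_{ik}$ of $\mathbb R$, of measure exactly $2^{1-k}$, with $E_{i0}\supset[0,1]$ and $E_{ik}\supset\{m_i>2^{k-1}\}$ for $k\ge1$. On the remaining region,

$$m_i^{\alpha_i}\le\sum_{k=0}^{\bar k}2^{k\alpha_i}\mathbf 1_{E_{ik}}.$$

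Apply (i) to $E=\prod_iE_{ik_i}$ with

$$\varepsilon=\min\Big\{1,\ M(S)\prod_i|E_{ik_i}|^{\alpha_i-1}\Big\}\ge2^{-D}v.$$

This gives $2^{\sum_ik_i\alpha_i}|S\cap E|\le CM(S)\log^{D-1}(e/v)$. There are $(\bar k+1)^D\le C\log^D(e/v)$ such terms. ∎

### Proof of Theorem 8

**Step 1: product sets.** Put $\gamma=1-1/D$. We claim that every measurable product set $E$ satisfies

$$|S_t\cap E|\le C\,b(t)^{1-\gamma}|E|^\gamma.\tag{C.1}$$

This is an elementary estimate of the kind studied by Carbery, Christ and Wright (1999) and Phong, Stein and Sturm (2001).

We may assume $|E|>0$ and rescale so that $|E_i|=1$. Let $s^D$ exceed the rescaled value of $b(t)$. Starting from the rescaled set $U_0$, put

$$U_j=\{x:x+[0,s]e_j\subset U_{j-1}\}.$$

Then $U_D=\emptyset$. Each line parallel to $e_j$ meets $U_{j-1}$ in boundedly many intervals, and passing to $U_j$ removes length at most $s$ from each. Hence $|(U_{j-1}\setminus U_j)\cap E|\le Cs$. Summing over $j$ and taking the infimum over $s$ proves (C.1).

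**Step 2: product densities.** Let $D-1<\lambda<\infty$, so that $\gamma<\alpha<1$. For $k\in\mathbb Z$ put

$$E_{ik}=\{2^k\le m_i<2^{k+1}\},\qquad w_{ik}=2^k|E_{ik}|.$$

Then $\sum_kw_{ik}\le1$. For a multi-index $\mathbf k$, write $W_{\mathbf k}=\prod_iw_{ik_i}\le1$. The arithmetic–geometric mean inequality gives, for every integer $j$,

$$\sum_{k_1+\dots+k_D=j}W_{\mathbf k}^\gamma\le\frac1D\sum_{i=1}^D\ \sum_{k_1+\dots+k_D=j}\ \prod_{l\ne i}w_{lk_l}\le1.$$

The corresponding product set has measure $2^{-j}W_{\mathbf k}$. Combining (C.1) with $|S_t\cap E|\le|E|$ yields

$$\int_{S_t}m^\alpha\le C\sum_{j\in\mathbb Z}\min\{2^{-(1-\alpha)j},\ b(t)^{1-\gamma}2^{(\alpha-\gamma)j}\}\le C\,b(t)^{1-\alpha}.$$

The last bound follows by splitting the sum at $2^{-j}=b(t)$. By (B.2),

$$G_t(\lambda)\ge\Lambda_\infty\log(1/t)-C.\tag{C.2}$$

The uniform distribution on a nearly largest box in $S_{1/n}$ gives $F_n(\infty)\le\Lambda_\infty\log n+O_P(1)$. Since $F_n$ is nondecreasing, (B.1) and (C.2) prove the stated expansion.

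**Step 3: the optimizer.** For finite λ, choose $\lambda'\in(D-1,\lambda)$. Using $q_\lambda^*$ as a competitor at $\lambda'$ gives

$$(\lambda-\lambda')\,\Xi(q_\lambda^*)\le F_n(\lambda)-F_n(\lambda')=O_P(1).$$

The comparison of KL errors now follows from (2.1).

**Step 4: couplings.** Let $m=q_\infty^*$. Since $\Xi(m)=0$,

$$F_n(\infty)\ge\tfrac n2\mathbb E_mK+\mathcal H(m)-R_n-C\ge\tfrac n4\mathbb E_mK+G_{4/n}(D)-R_n-C.$$

By (C.2), $n\mathbb E_mK=O_P(1)$. Every $q\in\mathcal C(m)$ satisfies $\mathcal H(q)\ge\mathcal H(m)$ and $\mathbb E_qL_n\ge-R_n$. Therefore

$$\mathrm{KL}(m\|p_n)-\mathrm{KL}(q\|p_n)\le\tfrac32n\mathbb E_mK+2R_n+C,$$

which proves (4.2). ∎

### Proof of Theorem 6

Define the volume profile

$$v(t,w)=\sup\{|S_t\cap B|:B\subset\Theta\text{ a box},\ |B|\le w\}.$$

It is nondecreasing in $w$. Shrinking an inscribed box, and cutting a box in half, give respectively

$$\min\{w,b(t)\}\le v(t,w)\le w,\qquad v(t,2w)\le2v(t,w).\tag{C.3}$$

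The next lemma is a quantitative instance of the polyhedrality of logarithmic limits (compare Alessandrini, 2013).

**Lemma 12.** *There is a continuous function ψ on $[0,\Lambda_\infty]$, with finitely many affine pieces having rational coefficients and endpoints, such that*

$$\log v(t,t^\beta)=\psi(\beta)\log t+O(\log\log(1/t))$$

*uniformly in $\beta\in[0,\Lambda_\infty]$.*

*Proof.* If $\Lambda_\infty=0$, take $\psi(0)=0$. Otherwise put $\phi(t,w)=\sup_{|B|\le w}u(S_t\cap B)$, with $u$ from Lemma 11. This function is positive and definable. For $w\ge t^{\Lambda_\infty}$, (C.3) gives $v\gtrsim t^{\Lambda_\infty}$. Hence, in this range,

$$\phi\le v\le C\phi\log^{D-1}(e/t).\tag{C.4}$$

Apply (F5) to φ. Apply (F4) to the band boundaries and the centers $\vartheta$. Choose rationals $0=\beta_0<\dots<\beta_L=\Lambda_\infty$ that include all their exponents lying in this interval.

Take a large constant $A$, and consider for small $t$ the region

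$$At^{\beta_{l+1}}\le w\le t^{\beta_l}/A.$$

Each boundary or center has absolute value either at most $w/2$ throughout the region, or at least $2w$ throughout it. So the region lies in one band, and $|w-\vartheta(t)|$ is comparable there either to $w$ or to $|\vartheta(t)|$. Using (F4) again,

$$\phi(t,w)\asymp t^{c_l}w^{r_l}\qquad\text{with }c_l,r_l\in\mathbb Q.$$

By (C.4), the same holds for $v$ up to a power of $\log(1/t)$. Monotonicity and (C.3) extend this estimate to $t^{\beta_{l+1}}\le w\le t^{\beta_l}$.

Set $\psi(\beta)=c_l+r_l\beta$ on $[\beta_l,\beta_{l+1}]$. Adjacent pieces agree at their common endpoint, since both give the limit of $\log v(t,t^\beta)/\log t$ there. ∎

**The expansion.** Take all $\alpha_i=\alpha$ in Theorem 9. Then

$$M(S_t)=\sup_{0<w\le1}v(t,w)w^{-\alpha}.$$

By (C.3), the values $w<t^{\Lambda_\infty}$ contribute at most a constant times the value at $t^{\Lambda_\infty}$. Lemma 12 therefore gives

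$$-(1+\lambda)\log M(S_t)=\min_{0\le l\le L}\{(1+\lambda)\psi(\beta_l)-\lambda\beta_l\}\log(1/t)+O(\log\log(1/t)).$$

The left side is the infimum in (4.1). So the limit exists, and

$$\Lambda(\lambda)=\min_l(a_l+s_l\lambda),\qquad a_l=\psi(\beta_l),\quad s_l=\psi(\beta_l)-\beta_l.$$

These numbers are rational, and $0\le s_l\le a_l$ because $v(t,w)\le w$ and $\beta_l\ge0$.

Since $|S_t|\ge b(t)\gtrsim t^{\Lambda_\infty}$, Theorem 9(ii) shows that $N_\alpha(S_t)$ and $M(S_t)$ agree up to a power of $\log(1/t)$. Proposition 1 gives (1.2). By Theorem 8 and continuity, $\Lambda=\Lambda_\infty$ on $[D-1,\infty)$. This proves (1.3).

**The converse.** If some $a_j=0$, take $K=0$. Otherwise put $h_j=(a_j-s_j)/D$ and define, on $[-1,1]^D$,

$$K_j(\theta)=\max\Big\{\|\theta\|_\infty^{1/h_j},\ \Big|\sum_i\theta_i\Big|^{1/(h_j+s_j)}\Big\},$$

omitting the first entry if $h_j=0$. Let $\Lambda_j$ be the associated coefficient.

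The set $S=\{K_j\le t\}$ has volume of order $t^{a_j}$ and lies in $[-t^{h_j},t^{h_j}]^D$. Hence $\Lambda_j(\lambda)\le a_j+s_j\lambda$, with equality at zero.

For each $i$, Fubini's theorem gives $|S\cap B|\le2t^{h_j+s_j}|B|/|B_i|$. Multiplying over $i$,

$$|S\cap B|^D\le2^Dt^{a_j+(D-1)s_j}|B|^{D-1}.$$

So equality also holds at $\lambda=D-1$. By concavity, $\Lambda_j(\lambda)=a_j+s_j\min(\lambda,D-1)$.

Finally take $K=\min_jK_j$, $g=\sqrt{2K}$ and $\theta_0=0$. The sublevel sets of $K$ are the unions of those of the $K_j$, so (4.1) gives $\Lambda=\min_j\Lambda_j$. ∎

### Proof of Corollary 7

For a small fixed $\eta>0$, optimality gives

$$\frac{F_n(\lambda+\eta)-F_n(\lambda)}\eta\le\Xi(q_\lambda^*)\le\frac{F_n(\lambda)-F_n(\lambda-\eta)}\eta.\tag{C.5}$$

Both bounds equal $s\log n+O_P(\log\log n)$. Equation (2.1) then gives the KL error. On the first affine piece, $a=\Lambda(0)$. ∎

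## Appendix D. Details of Section 3

The first three examples use one criterion.

**Lemma 13.** *Let $0<a\le a'$. Suppose that $\Lambda(0)\le a$, that $\Lambda_\infty\le a'$, and that for small $t$ all boxes $B\subset\Theta$ satisfy*

$$|S_t\cap B|\le Ct^a\log^C(1/t)\,|B|^{1-a/a'}.$$

*Then $\Lambda(\lambda)=\min\{(1+\lambda)a,a'\}$.*

*Proof.* For the upper bound, use Θ and an inscribed box in (4.1). The displayed hypothesis gives $\Lambda(0)\ge a$ and $\Lambda(a'/a-1)\ge a'$. The lower bound follows because Λ is concave and nondecreasing. ∎

*Proof of Proposition 2.* Let $\eta_j$ be the true effects. On $S_t$ we have $\mu+\tau z_j=\eta_j+O(\sqrt t)$, and hence

$$\tau(z_j-z_k)=\eta_j-\eta_k+O(\sqrt t).$$

Since Θ is bounded, $|\tau|$ and $|z_j-z_k|$ for $j\ne k$ are bounded away from zero on $S_t$ for small $t$.

Fixing $(\mu,\tau)$ therefore confines each $z_j$ to an interval of length $O(\sqrt t)$. Fixing $(z_j,z_k)$ similarly confines τ, then μ, then the other $z_l$. For any of these pairs $(i,i')$ of coordinates, Fubini's theorem gives

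$$|S_t\cap B|\le Ct^{J/2}|B_i||B_{i'}|.$$

Use the pair $(\mu,\tau)$ twice and each of $(z_1,z_2),\dots,(z_J,z_1)$ once. These $D=J+2$ pairs contain each coordinate twice. The geometric mean of their bounds is

$$|S_t\cap B|\le Ct^{J/2}|B|^{2/D}.$$

Letting $(\mu,\tau)$ vary near its true value shows that $|S_t|\gtrsim t^{J/2}$. Also, $S_t$ contains a cube around $\theta_0$ with side of order $\sqrt t$. Apply Lemma 13 with $a=J/2$ and $a'=D/2$. ∎

*Proof of Proposition 3.* By transposition, assume $M\le N$. Restricting the entries of $V$ to size $c\sqrt t$ gives $\Lambda(0)\le\Lambda_\infty\le HM/2$. We check Lemma 13 with $a=\Lambda(0)$ and $a'=HM/2$.

We use the rearrangement inequality of Rogers, Brascamp–Lieb–Luttinger and Christ, in the following form (Paouris and Pivovarov, 2017, Section 3). Let $\Phi\ge0$ be a function of $M$ vectors in $\mathbb R^H$. Suppose that for every unit vector $e$ and all $y_l\perp e$, the function

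$$z\mapsto\Phi(y_1+z_1e,\dots,y_M+z_Me)$$

is even and quasiconcave. Then the expectation of Φ under independent vectors with densities does not decrease when the densities are replaced by their symmetric decreasing rearrangements.

This applies to $\Phi(Y)=\det(I+Y^\top Y)^{-N/2}$, viewed as a function of the columns of $Y$. Indeed, along such a family, with $A=I+(y_l\cdot y_{l'})_{l,l'}$,

$$\Phi=\det(A)^{-N/2}(1+z^\top A^{-1}z)^{-N/2}.$$

Let $B\subset\Theta$ have half-widths $\sigma_{kj}\le1$ for $U$ and $\sigma'_{jl}\le1$ for $V$. A uniform density is bounded by a constant times the normal density with the same center and with standard deviation equal to the half-width. Thus

$$|S_t\cap B|/|B|\le C\,\mathbb E\exp(-\|UV\|_F^2/2t),$$

where the entries are independent normal variables. Conditionally on either factor, this Gaussian integral can only increase when the other factor is centered. We center both.

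Given $V$, the expectation is a product over the rows of $U$. Hölder's inequality bounds it by the geometric mean, over $k$, of the expectations in which all rows have the law of row $k$. Doing the same for the columns of $V$ gives

$$\frac{|S_t\cap B|}{|B|}\le C\prod_{k,l}\Big(\mathbb E\exp(-\|G\Delta_{kl}G'\|_F^2/2t)\Big)^{1/(NM)}.$$

Here $G,G'$ are standard Gaussian matrices and $\Delta_{kl}=\operatorname{diag}(\sigma_{kj}\sigma'_{jl})_{j\le H}$.

Integrating out $G$ turns each expectation into $\mathbb E\,\Phi(\Delta_{kl}G'/\sqrt t)$. Rearrangement replaces $\Delta_{kl}$ by $d_{kl}I$, where $d_{kl}=(\det\Delta_{kl})^{1/H}\le1$. So the expectation is at most $Z(t/d_{kl}^2)$, where

$$Z(\eta)=\mathbb E\,e^{-K(G,G')/\eta}.$$

Since $K$ is homogeneous of degree four, a decomposition into cubical shells gives

$$\mathbb P(K(G,G')\le\eta)\le\sum_{R\ge1}e^{-(R-1)^2/2}R^D|S_{\eta/R^4}|\le C|S_\eta|.$$

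Lemma 12 at $\beta=0$, followed by summation as in (B.2), gives $Z(\eta)\le C\eta^a\log^C(e+1/\eta)$ for all $\eta>0$.

Finally, because $M\le N$ and all half-widths are at most one,

$$\prod_{k,l}d_{kl}^{1/(NM)}=\prod_{k,j}\sigma_{kj}^{1/(HN)}\prod_{j,l}(\sigma'_{jl})^{1/(HM)}\ge(2^{-D}|B|)^{1/(HM)}.$$

Hence $|S_t\cap B|/|B|\le Ct^a\log^C(1/t)\,|B|^{-2a/(HM)}$, as required. ∎

*Proof of Proposition 4.* Put $\delta=\sqrt{2t}$. Vertical fibers of $S_t$ have length at most $2\delta$, so $|S_t\cap B|\le2\delta|B_1|$.

On $S_t\cap B$, the value $\theta_1^k$ lies in an interval of length $|B_2|+2\delta$. Therefore

$$|S_t\cap B|\le C\min(|B_2|,\delta)\max(|B_2|,\delta)^{1/k}\le C\delta|B_2|^{1/k}.$$

A weighted geometric mean of the two bounds gives $|S_t\cap B|\le C\delta|B|^{1/(k+1)}$. Also $|S_t|\asymp\delta$, and $S_t$ contains a box with sides of order $\delta^{1/k}$ and δ. Apply Lemma 13 with $a=1/2$ and $a'=(1+1/k)/2$. ∎

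*Proof of Proposition 5.* Order the coordinates so that $\kappa_i:=k_i/k$ equals one exactly for $i\le r$. Put $x_i=-\log\theta_i$ and $T=-\log(2t)/(2k)$. If $f_i$ is the density of $x_i$ under $m_i$, then

$$\int_{S_t}m^\alpha=\int_{x\ge0,\ \kappa\cdot x\ge T}e^{-(1-\alpha)\sum_ix_i}\prod_if_i(x_i)^\alpha\,dx.$$

First let $\lambda\le r-1$, that is, $\alpha\le1-1/r$. Put $s=\kappa\cdot x-T$, so that

$$\sum_ix_i=T+s+\sum_{i>r}(1-\kappa_i)x_i.$$

For fixed $s$ and $(x_i)_{i>r}$, the remaining integral is $(f_1^\alpha*\dots*f_r^\alpha)(y)$ for some $y\le T+s$. It vanishes for $y<0$. For $y\ge0$, the inequalities of Young and Hölder bound it by

$$\prod_{i\le r}\|f_i^\alpha\mathbf 1_{[0,y]}\|_{r/(r-1)}\le(T+s)^{r-1-r\alpha}.$$

When $r=1$ we have $\alpha=0$ and this bound is immediate. For $i>r$, Hölder's inequality bounds $\int_0^\infty e^{-(1-\alpha)(1-\kappa_i)x}f_i(x)^\alpha\,dx$ by a constant. Integrating in $s$ gives

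$$N_\alpha(S_t)\lesssim e^{-(1-\alpha)T}\,T^{r-1-r\alpha}.$$

For the matching lower bound, take $f_i$ uniform on $[0,T+1]$ for $i\le r$ and uniform on $[0,1]$ otherwise. Restrict the integral to their supports and to $T\le\sum_{i\le r}x_i\le T+1$. This region has volume of order $T^{r-1}$.

Since $(1+\lambda)(r-1-r\alpha)=r-1-\lambda$, Proposition 1 gives the expansion for $\lambda\le r-1$.

For larger λ, the lower bound follows from $F_n(\lambda)\ge F_n(r-1)$. The upper bound follows from the inscribed box $[0,e^{-T}]\times[0,1]^{D-1}$. The statements about the KL error follow from (C.5) and (2.1). ∎
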